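# Limit-sure reachability for finite quantum memory policies in POMDPs is decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov decision process (POMDP), an agent controls a random system without seeing its state. Limit-sure reachability asks whether the probability of missing a target can be made arbitrarily small. It is undecidable in general and NP-complete for a fixed amount of classical memory. We study agents with a quantum memory, for which a single qubit can win where every finite classical memory fails. We prove that it is decidable whether *some* finite quantum memory suffices for all error levels. If one does, or if any finite-dimensional linear memory does, then $n-1$ qubits and $O(n^3)$ classical bits suffice, where $n$ is the number of states. For a memory of one qubit, the problem is complete for the existential theory of the reals.

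## 1 Introduction

**POMDPs and reachability.** POMDPs model planning and verification under incomplete information. A target is reached *almost surely* if one policy reaches it with probability 1. It is reached *limit-surely* if policies reach it with probabilities tending to 1.

**Previous results.** Almost-sure reachability is EXPTIME-complete [4, 9], while limit-sure reachability is undecidable [15]. Asadi, Chatterjee, Saona and Shafiee [3] showed that the latter becomes NP-complete when the number of memory states is fixed. Their proof rests on the exit-graph formula for Markov chains. That formula contains no subtraction, so only the orders of magnitude of the probabilities matter.

**Small-memory policies.** This leaves open whether decidability comes from the memory being small or from its being classical. Quantum amplitudes can cancel, and an agent can use cancellation to compare frequencies. Winning then depends on the numerical transition probabilities, as it does in the undecidability proof. For each fixed dimension, the theory of the reals decides the problem, but it gives no bound on the dimensions to try.

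**Our contributions.** We determine the limit-sure power of finite quantum memory: it is exactly that of finite classical memory together with nested frequency tests. No other finite-dimensional linear memory is stronger. This yields a polynomial bound on the number of qubits and a decision procedure for all POMDPs. Table 1 lists the complexities.

| Memory available for all error levels | Limit-sure reachability |
|---|---|
| Constant classical memory | NP-complete [3] |
| One qubit | **$\exists\mathbb R$-complete** (Theorem 2) |
| Some finite quantum or linear memory | **In EXPSPACE, EXPTIME-hard** (Theorem 1) |
| Unrestricted | Undecidable [15] |

*Table 1. New results are in bold.*

**Technical contributions.** We replace the exit-graph formula by an argument that allows cancellation. An observer annotates a run with random notes, each saying that the run looks as if a frequency test had just been completed. The observer is defined from the POMDP and a dimension bound, without reference to the policy. An inequality for linear recurrences shows that rare events cannot be concentrated on long stretches without such notes. After $n$ levels of annotation, the moves that occur with non-vanishing probability form an almost-sure winning policy.

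**Related works.** Hellman and Cover [16] showed that finite classical memory cannot tell two coins apart with arbitrarily small error. Aaronson and Drucker [1] showed that their bound fails for quantum automata, and our use of small rotations is their idea. Other quantum memory advantages for agents appear in [18]. In [5] the *environment* is quantum, and goal reachability is undecidable. Finite-dimensional linear models generate strictly more processes than finite-dimensional quantum ones [11], so their equivalence here is particular to limit-sure winning.

Our tests combine two known operations. One is the iteration operator of the Markov monoid [13]. The other is statistical separation, used for hidden Markov chains [17], multiple-environment MDPs [10] and posterior-deterministic POMDPs [12]. The notes adapt Nummelin's splitting technique [19]. To our knowledge, limit-sure reachability has not been studied for quantum or linear memory.

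## 2 Preliminaries

**Notation.** For a nonnegative matrix $Y$, $\operatorname{supp}Y$ is the relation formed by its nonzero entries. Relations are composed from left to right, and $sR=\{t:(s,t)\in R\}$. The *spread* $\operatorname{sp}(Y)$ is the ratio of the largest to the smallest nonzero entry, with $\operatorname{sp}(0)=1$. For matrices of size at most $n$,
$$\operatorname{sp}(YY')\le n\operatorname{sp}(Y)\operatorname{sp}(Y').$$
Matrix inequalities are entrywise. The *mass* of a vector is the sum of its entries.

**POMDPs.** A POMDP $P=(S,A,\delta,Z,o,s_0)$ has finite sets of states, actions and observations, rational transitions $\delta:S\times A\to\Delta(S)$, a surjective observation map $o:S\to Z$, and an initial state. Let $n=|S|$. The target $\top\ne s_0$ is absorbing. Put $M_{a,z}(s,t)=\delta(s,a)(t)$ if $o(t)=z$, and $0$ otherwise.

**Policies.** A history $h$ is a word over $A\times Z$, and $M_h$ is the product of its matrices. We identify a policy with the function $\sigma$, where $\sigma(h)$ is the probability of choosing the actions of $h$ when given its observations. From state $s$, the history $h$ occurs and ends in $t$ with probability $\sigma(h)M_h(s,t)$.

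**Quantum policies.** A quantum policy of dimension $d$ consists of a $d\times d$ density matrix $\rho$ and completely positive maps $\Phi_{z,a}$ such that each $\sum_a\Phi_{z,a}$ preserves the trace. With $z_0=o(s_0)$,
$$\sigma(a_1z_1\cdots a_kz_k)=\operatorname{tr}\,\Phi_{z_{k-1},a_k}\circ\cdots\circ\Phi_{z_0,a_1}(\rho).$$
Classical memory may be updated at random. A policy with $m$ classical states and $k$ qubits is a quantum policy of dimension $m2^k$.

**Linear policies.** The *linear dimension* of $\sigma$ is the rank of the infinite matrix $(\sigma(uv))_{u,v}$. A quantum policy of dimension $d$ has linear dimension at most $d^2|Z|$.

**Limit-sure winning.** $P$ is limit-sure winning under a class of policies if the probability of reaching $\top$ has supremum 1 over that class.

## 3 Computational Complexity

We first separate quantum from classical memory, using the ideas of [1, 16].

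**Example 1 (one qubit beats all finite classical memories).** A hidden coin has heads probability $1/3$ or $2/3$, chosen uniformly. The agent may toss it repeatedly, and reaches $\top$ if its single guess of the coin is right.

With $m$ classical states, the memory and the last toss form a Markov chain on $2m$ states. Its transition probabilities under the two coins differ by a factor of at most 2. By the exit-graph formula [14], the probability of each guess is a ratio of sums of products of at most $2m$ transition probabilities. It therefore differs between the coins by a factor of at most $16^m$, and the error is bounded away from 0.

Now take a qubit in state $|0\rangle$. After each toss, rotate it by the angle $\theta(X-1/3)$, where $X$ indicates heads, and measure it with probability $\theta$. On result 1, guess $2/3$. On result 0, guess $1/3$ with probability $\eta$, and otherwise continue.

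Let $p$ be the true bias and let $\theta\to0$. By the law of large numbers, the angle at a measurement converges in law to $(p-1/3)\xi$, with $\xi$ exponential of mean 1. So result 1 has limiting probability $0$ for $p=1/3$, and $\mathbb E\sin^2(\xi/3)=2/13$ for $p=2/3$. Letting $\theta\to0$ and then $\eta\to0$ sends the error to 0. ∎

**Main novelty of quantum vs classical memory.** If the two biases are made equal, no policy wins, although every transition keeps its support. A characterization must therefore use the numerical probabilities.

**Theorem 1.** *For a POMDP with $n$ states, the following are equivalent.*

1. *For some $D$, it is limit-sure winning under policies of linear dimension at most $D$.*
2. *For some $d$, it is limit-sure winning under quantum policies of dimension $d$.*
3. *It is limit-sure winning under policies with $n-1$ qubits and $2^{O(n^3)}$ classical states, where the implied constant is absolute.*

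*Deciding these properties is in EXPSPACE and is EXPTIME-hard.*

**Theorem 2.** *Deciding limit-sure winning under quantum policies of dimension 2 is $\exists\mathbb R$-complete.*

After recalling some tools, we prove the upper bounds and then the lower bounds.

### 3.1 Previous Concepts

**Linear representations** [8]. If $(\sigma(uv))_{u,v}$ has rank $D$, then $\sigma(h)=\alpha T_h\omega$ for vectors $\alpha,\omega$ and a morphism $h\mapsto T_h$ into real $D\times D$ matrices. Each entry of $T_h$ is a fixed finite linear combination of values $\sigma(uhv)$.

**Hidden Markov chains** [20]. If two hidden Markov chains with $Q$ states in total have different output laws, then some word of length at most $Q$ has different probabilities in them.

**Theory of the reals.** $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It is contained in PSPACE [7]. An existential formula of length $L$ with bounded degrees and one free variable is equivalent to a quantifier-free formula whose integer polynomials have degree and bit size $2^{\operatorname{poly}(L)}$ [6, Chapter 14]. It is $\exists\mathbb R$-complete to decide whether a system of equations $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$ [2].

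### 3.2 Upper Bound

The proof has four steps.

1. We define tests and implement them with qubits (Lemma 1).
2. We annotate the runs of policies of bounded linear dimension (Lemmas 2–6).
3. We extract an almost-sure winning policy that uses tests (Lemma 7).
4. We decide the problem for a given dimension (Lemma 8).

**Experiments and networks.** An *experiment* is a finite family $Y=(Y_j)_j$ of nonnegative $S\times S$ matrices whose sum is stochastic. The indices $j$ are its outcomes. An action $a$ is the experiment $(M_{a,z})_z$.

An *edge* $(R,Y,f)$ has a source relation $R\subseteq S\times S$, an experiment $Y$, and a target relation $f(j)$ for each outcome, with
$$R\operatorname{supp}Y_j\subseteq f(j).\tag{1}$$
A *network* is a finite set of edges. Its *nodes* are their sources and targets, and a node that is not a source is an *exit*. A *path* is a sequence of edges with outcomes in which each target is the next source. Its matrix is the product of the outcome matrices.

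*Random play* chooses uniformly an edge at the current node, performs its experiment and moves to the corresponding target. It continues until it meets an exit. This is a Markov chain on pairs (node, state) that outputs a path.

**Classes and clusters.** A *class* is a recurrent class of this chain that is not at an exit. Two classes are in the same *cluster* if their stationary output laws agree. In particular, they visit the same nodes with the same frequencies.

If a class $\mathcal K$ visits $R$, let $\pi_{\mathcal K,R}$ be the stationary distribution of the state given the node $R$. Its support is $\mathcal K(R)=\{t:(R,t)\in\mathcal K\}$. Equality of the output laws gives the following fact.

> **(C)** Let a cluster visit $R$, and let $Y$ be a linear combination of matrices of paths from $R$ to $R'$. As $\mathcal K$ ranges over the cluster, the vectors $\pi_{\mathcal K,R}Y$ have equal mass and are supported in the pairwise disjoint sets $\mathcal K(R')$.

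**Tests.** The *test* of a network $G$ at a node $R$ is an experiment with two kinds of outcomes, each having an *end node*.

- Each exit is an outcome and is its own end node. Its matrix gives the probabilities that random play from $R$ ends there in each state.
- Each cluster $C$ is an outcome. Its end node $R_C$ is $R$ if $C$ visits $R$, and otherwise a fixed node that $C$ visits. Its matrix is
$$\Pi_C=\sum_{\mathcal K\in C}u_{\mathcal K}\,\pi_{\mathcal K,R_C},\tag{2}$$
where the column vector $u_{\mathcal K}$ gives the probability of absorption in $\mathcal K$ from each $(R,s)$.

Let $\mathcal E_0$ be the set of actions. Let $\mathcal E_{k+1}$ consist of $\mathcal E_k$ and all tests of networks over $\mathcal E_k$. Each $\mathcal E_k$ is finite.

A *routine* is a policy that may halt with an output $j$. Its kernel records the probability of halting in $t$ with output $j$ when started in $s$.

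**Lemma 1.** *Every experiment in $\mathcal E_k$ is a limit of kernels of routines with $k$ qubits and $2^{O((k+1)n^2)}$ classical states. Moreover, $\Pi_C$ is a linear combination of matrices of paths from $R$ to $R_C$.*

*Proof.* The case $k=0$ is immediate. Consider a test, and first suppose that the experiments of its network can be performed exactly. The chain has at most $Q=n2^{n^2}$ states. For each pair of clusters, fix a path of length at most $Q$ whose stationary frequencies in the two differ.

The routine performs random play throughout and halts if it meets an exit. It has three phases.

1. It waits for a geometric time of mean $1/\eta$.
2. It runs a knockout tournament among the clusters. To compare two clusters, it uses the qubit procedure of Example 1. Here $X$ indicates that their fixed path has just occurred, and $1/3$ is replaced by its frequency in the first cluster.
3. With winner $C$, it halts with probability $\eta$ at each arrival at $R_C$, and outputs $C$.

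Let $\theta\to0$ and then $\eta\to0$. With probability tending to 1, phase 1 ends at an exit or in a class $\mathcal K$. In the second case, the law of large numbers shows that the cluster $C$ of $\mathcal K$ wins all its comparisons with probability tending to 1. The halting state then has limiting law $\pi_{\mathcal K,R_C}$.

Thus the kernels converge to the test. The matrix of output $C$ always lies in the span of the path matrices from $R$ to $R_C$. This span is closed, which proves the second claim.

To bound the memory, keep the at most $Q^3$ edges on the fixed paths, with their probabilities. At each node, apply Carathéodory's theorem to the other edges. It replaces them by a weighted subset of at most $nQ+1$ edges with the same contribution to the transition probabilities. The chain and the frequencies of the fixed paths do not change, so neither does the limit.

The routine now stores an edge, a phase, two clusters and the state of a string-matching automaton. This takes $Q^{O(1)}$ classical states and one qubit.

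Finally, replace each experiment by an approximating routine, given by induction. These routines share one workspace. Internal steps between two actions compose into completely positive maps, and we play arbitrarily if they never end. The probability of any result within a fixed number of experiments is continuous in their kernels. Since the test is stochastic, sufficiently accurate replacements approximate it arbitrarily well. ∎

The bound on the linear dimension will be used only through the next lemma.

**Lemma 2.** *For all $m$, $0<\gamma<1$ and $\eta>0$ there is $L$ with the following property. If $f_k=xB^ky\ge0$ for a real $m\times m$ matrix $B$, and $f_k=O(\gamma^k)$, then*
$$\sum_{k>L}f_k\le\eta\sum_{k\ge0}f_k.$$

*Proof.* The generating function has no pole of modulus less than $1/\gamma$. So the sequence satisfies a recurrence of order $m$ whose roots all have modulus at most $\gamma$. The companion matrices of these recurrences form a compact set. Their resolvents are therefore uniformly bounded on the circle of radius $\gamma'=(1+\gamma)/2$. Cauchy's formula gives
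$$f_k\le C(m,\gamma)\,\gamma'^k(f_0+\dots+f_{m-1}).$$
Summing over $k>L$ proves the claim. ∎

**Stopped policies.** Fix $D$. Let $\mathcal P$ contain the policies obtained from one of linear dimension at most $D$ by stopping before each action with a constant probability $\beta\in(0,1)$. We record this by a symbol $\mathsf{stop}$ with matrix $I$. These policies have linear dimension at most $D+1$, and $\mathcal P$ is closed under conditioning on an unstopped history. Constants below depend only on $P$ and $D$.

**Annotated words.** An observer who sees the hidden states will insert *notes* into the history, without affecting the play. Every note has a matrix. For an annotated word $w$, let $M_w$ be the product of all its matrices and let $R_w=\operatorname{supp}M_w$. In $\sigma(w)$ the notes are erased.

We define the notes together with a network $G_w$ that records the moves of $w$. A *reduction* of $w$ is a subnetwork $G\subseteq G_w$ with a cluster $C$ of $G$ that visits $R_w$. Its *size* is the number of classes in $C$. Its matrix is the outcome $\Pi=\Pi_C$ of the test of $G$ at $R_w$. By (1),
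$$\operatorname{supp}(M_w\Pi)\subseteq R_w.\tag{3}$$

There are three kinds of notes. The last two directly follow a factor $w$, called their *window*.

- A *length note* has a positive scalar matrix.
- A *firing note* names a reduction of $w$ and has matrix $c\Pi$, with $c>0$.
- A *pass note* has matrix $I-c\sum\Pi$, summed over some reductions of $w$, where $c\sum M_w\Pi\le M_w/2$.

We only consider words that contain the windows of their notes, and windows will be nested or disjoint. Hence $M_w\ge0$. Only action symbols and firing notes, which we call *moves*, change the support.

Each move contributes an edge to the network of the word.

- An action symbol $(a,z)$ after a prefix $p$ contributes the edge with source $R_p$, experiment $a$ and targets $R_p\operatorname{supp}M_{a,z'}$, for $z'\in Z$.
- A firing note after $pw$, with window $w$, contributes the edge with source $R_pR_w$ whose experiment is the named test. The outcome $C$ has target $R_pR_w\operatorname{supp}\Pi$. Any other outcome, with end node $R'$, has target $R_pR'$.

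These edges satisfy (1). Write $RG$ for the network $G$ with all nodes multiplied by $R$ on the left. Then $G_{ww'}=G_w\cup R_wG_{w'}$. Expanding the pass notes by the second claim of Lemma 1 gives the following fact.

> **(S)** For every relation $R$, the matrix $M_w$ is a linear combination of matrices of paths of $RG_w$ from $R$ to $RR_w$.

The *distortion* $\kappa(w)$ is the least $K$ such that $\operatorname{sp}(M_w)\le K$ and every edge of $G_w$ is contributed, at least once, directly after a prefix $p$ with $\operatorname{sp}(M_p)\le K$. We have $\kappa(ww')\le n\kappa(w)\kappa(w')$.

**Annotations of level $r$.** An annotation of level $r$ inserts notes and cuts the run online into *blocks*. The last block ends with $\mathsf{stop}$. Its rule does not depend on the policy and starts afresh with each block. It must have four properties.

**(A1)** From state $s$ under $\sigma\in\mathcal P$, the annotated run begins with $p$ and is in state $t$ after $p$ with probability $\sigma(p)M_p(s,t)$.

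**(A2)** A reduction $\Pi$ fires only in states $t$ with $\Pi(t,t)>0$. Consequently, the pairs $(R_p,\text{state after }p)$ follow transitions of random play along the contributed edges.

**(A3)** All experiments belong to $\mathcal E_{n-r}$. Every unstopped block ends with a move whose matrix is $UV$. Here $U\ge0$, and $V$ has at most $r$ rows, which are distributions with disjoint supports. The matrix $V$ comes from a finite set and is called the *tag* of the block.

The *signature* of a sequence $w$ of blocks consists of $R_w$, $G_w$ and the last tag, or $\mathsf{stop}$ in its place. There are finitely many signatures. The signature of a concatenation is determined by those of its parts.

A set $\mathcal W$ of such words is *tight* if for every $\eta>0$ there is $K$ such that, for all $\sigma\in\mathcal P$, histories $u,v$ and signatures $\tau$,
$$\sum_{w\in\mathcal W_\tau,\ \kappa(w)>K}\sigma(uwv)M_w\ \le\ \eta\sum_{w\in\mathcal W_\tau}\sigma(uwv)M_w.\tag{4}$$
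Here $\mathcal W_\tau$ is the set of words in $\mathcal W$ with signature $\tau$.

**(A4)** The set of blocks is tight.

The bound (4) is relative, so it also controls very unlikely signatures. With $v$ empty, it shows that, given the past, the next word has distortion above $K$ with probability at most $\eta$.

At level $n$, take no notes, single symbols as blocks, and $V=I$. We now suppose that an annotation of level $r\ge1$ is given, and construct level $r-1$.

**Rounds.** Let an unstopped block $x$ with tag $V'$ follow a block with tag $V$. Call $x$ *stable* in this position if every block $y$ with the signature of $x$ satisfies
$$VM_y=\lambda JV'$$
for some $\lambda>0$ and some permutation matrix $J$. A *round* is a sequence of blocks $x_0x_1\cdots x_k$. It ends at the first block that is stopped, or that has positive index and is not stable.

**Lemma 3.** *The set of rounds is tight.*

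*Proof.* In a round, mark the first block, the last block and each block that contributes a new edge. The marks depend only on the signatures of the blocks, and their number is at most a constant $b$.

For $j<k$, write $M_{x_0}=YV_0$ with $Y\ge0$. Stability gives $M_{x_0\cdots x_j}=\lambda YJV_j$, where $V_j$ is the tag of $x_j$. Tags come from a finite set and their rows have disjoint supports. So the spread of this matrix is at most a constant times $\kappa(x_0)$, however large $j$ is. It follows that the distortion of the round is bounded in terms of the distortions of its marked blocks.

Fix all blocks except the $i$-th marked one. Replacing that block by another with the same signature gives a round with the same signature and marks. Apply (4) to this block with $\eta/b$, and multiply by the nonnegative matrices on both sides. Summing over the other blocks and over $i\le b$ proves (4) for rounds. ∎

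**Likely sequences.** Suppose that runs are cut online into *pieces* from a tight set. We will use rounds and blocks of level 0. Fix a state $s$ and policies $\sigma_i\in\mathcal P$.

Pass to a subsequence along which, for every finite sequence $g$ of signatures, the probability that the first pieces have signatures $g$ converges. Call $g$ *likely* if the limit is positive. For each fixed $\ell$, the first $\ell$ pieces (or all pieces, if there are fewer) form a likely sequence with probability tending to 1.

**Lemma 4.** *Let $g\tau$ be likely, let $R$ be a node of an edge contributed by its last piece, and let $t\in sR$. With probability bounded away from 0 for large $i$, the run begins with $g$ and its next piece passes through $(R,t)$.*

*Proof.* Call the edge $e$. By tightness there is $K$ such that, with probability bounded away from 0, the run begins with $g$ and its next piece contributes $e$ after a prefix $p$ with $\operatorname{sp}(M_p)\le K$.

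Suppose that $R$ is the source of $e$, or the target of its fired outcome. Then, with probability bounded away from 0, this piece reaches a prefix $q$ of bounded spread with $R_q=R$. Take the first such $q$. By (A1), given $q$, the state is $t$ with probability at least $1/(n\operatorname{sp}(M_q))$.

Suppose that $e$ is an action $a$ and $R$ is the target of an outcome $z$. Take the first prefix $p$ as above. The choice of $a$ depends only on the history. So, given $p$ and $a$, each state of $sR_p$ has probability at least $1/(nK)$. One of these states moves to $t$ with observation $z$, with at least the smallest positive transition probability.

Any remaining target of a firing edge is a node of an earlier edge of the same piece. Induction reduces it to the cases above. ∎

Let $E_\ell$ be the event that one of the following holds.

- The run stops within its first $\ell$ rounds.
- These rounds form a word that has a reduction $\Pi$ of size less than $r$, and they end in a state $t$ with $\Pi(t,t)>0$.

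**Lemma 5.** *There are $N$ and $c_0>0$ such that, for every $\sigma\in\mathcal P$ and every initial state, some $E_\ell$ with $\ell\le N$ has probability at least $c_0$.*

*Proof sketch.* In a limit of counterexamples, take a prefix that has already shown every edge that can follow it. The later edges form a network with a cluster. A cluster with $r$ classes would make every block stable, so it has fewer and gives a reduction.

*Proof.* Otherwise there are $s$ and policies $\sigma_i$ under which the probability of each fixed $E_\ell$ tends to 0. Use rounds as pieces. No likely sequence contains a stop, so every likely sequence has a likely extension.

Choose a likely $g$ whose network $G_g$ is maximal under inclusion. Let $G$ consist of the edges contributed after $g$ in likely extensions of $g$. By maximality, $G\subseteq G_g$. The set
$$X=\{(R,t):R\text{ is a node of }G,\ t\in sR\}$$
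is nonempty. By (1), it is closed under random play in $G$.

Let $(R,t)\in X$. By Lemma 4, there is $\ell>|g|$ for which the following event has probability bounded away from 0:

> $(*)$ The first $\ell+1$ rounds form a likely extension of $g$, and round $\ell$ passes through $(R,t)$.

By (A2), such a run follows random play in $G$ from $(R,t)$ until the end of round $\ell+1$. In particular, $R$ is not an exit. So $X$ contains a class $\mathcal K_1$. Let $C$ be its cluster, choose $(R,t)\in\mathcal K_1$, and consider a run satisfying $(*)$.

We claim that $C$ has fewer than $r$ classes. Suppose that it contains distinct classes $\mathcal K_1,\dots,\mathcal K_r$. Let $x'x$ be the last two blocks of round $\ell+1$, with tags $V$ and $V'$. Let $Y$ be the matrix of the path of moves from $R$ to the end of $x'$, and put
$$v_j=\pi_{\mathcal K_j,R}Y\qquad(1\le j\le r).$$

By (C), these vectors have equal mass and disjoint supports. The mass is positive, because the run follows this path inside $\mathcal K_1$. By (A3), they are nonnegative combinations of the at most $r$ rows of $V$. Hence they are the rows of $V$, in some order, times a common positive factor.

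Let $y$ be any block with the signature of $x$. In place of $x$ it contributes the same edges, all of which lie in $G$. By (S) and (C), the vectors $v_jM_y$ have equal mass and disjoint supports. The mass is positive, because $R_y=R_x$ and the run passes through $x$. They are nonnegative combinations of the rows of $V'$, so they too are these rows times a common factor.

Thus $x$ is stable. This is impossible for the last block of an unstopped round, and the claim follows.

Every run satisfying $(*)$ ends round $\ell+1$ inside $\mathcal K_1$. Since $G\subseteq G_g$, the pair $(G,C)$ is a reduction of its first $\ell+1$ rounds. By (2), the diagonal entry of this reduction at the final state is positive. So $(*)$ implies $E_{\ell+1}$, a contradiction. ∎

**Lemma 6.** *An annotation of level $r\ge1$ extends to one of level $r-1$.*

*Proof sketch.* The observer fires reductions with a small constant probability, so the number of attempts has an exponential tail. Lemma 2 turns this absolute bound into the relative bound (4).

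*Proof.* Take $N$ and $c_0$ from Lemma 5. By Lemma 3, choose $K_0$ so that the first $N$ rounds all have distortion at most $K_0$, except with probability $c_0/2$.

*Construction.* The observer works in *stages*. It draws $\ell$ uniformly from $\{1,\dots,N\}$ and records it in a length note with matrix $I/N$. It then reads $\ell$ rounds, which form a window $w$. If the run stops, the stage and the block end there.

Otherwise, if all $\ell$ rounds have distortion at most $K_0$, the observer *offers* all reductions of $w$ of size less than $r$. If not, it offers none. Windows with offers have bounded spread, and there are finitely many reductions. By (3), there is a constant $c>0$ such that
$$c\sum_{\Pi\text{ offered}}M_w\Pi\le M_w/2.$$

Let $s$ and $t$ be the hidden states before and after $w$. The observer fires each offered $\Pi$ with probability
$$\frac{c\,(M_w\Pi)(s,t)}{M_w(s,t)}.$$
A firing ends the block. With the remaining probability, the observer writes the pass note for the offered reductions and begins another stage.

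*Properties (A1)–(A3).* These probabilities give (A1). If $\Pi$ fires in state $t$, then column $t$ of $\Pi$ is nonzero, so $\Pi(t,t)>0$ by (2). This is (A2). The factorization (2) gives (A3), with the distributions $\pi_{\mathcal K,R_w}$ as the rows of the tag.

*Property (A4): many stages.* By Lemma 5, there is $\gamma<1$ such that every stage ends the block with probability at least $1-\gamma$, whatever the past and the current state.

Fix $\sigma,u,v,\tau$ and an entry $(s,t)$. Let $f_k$ be the sum of $\sigma(ubv)M_b(s,t)$ over the new blocks $b$ of signature $\tau$ with $k$ non-final stages. Since $\sigma(ubv)\le\sigma(ub)$, we have $0\le f_k\le\gamma^k$.

Take a linear representation $T$ of $\sigma$ as in Section 3.1. For a non-final stage $q$, including its notes, let $H_q$ be the 0/1 matrix describing how appending $q$ changes the pair (relation, network) of a word. Put
$$B=\sum_qH_q\otimes M_q\otimes T_q.$$
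The sum converges absolutely. Indeed, the entries of $T_q$ are fixed combinations of values $\sigma(u'qv')$, and each $\sum_q\sigma(u'qv')M_q$ is finite by (A1).

Then $f_k=xB^ky$, where $y$ collects the final stages that lead to signature $\tau$. The size of $B$ is bounded by a constant. Lemma 2 therefore gives $L$, independent of $\sigma,u,v,\tau,s,t$, such that blocks with more than $L$ stages contribute at most a fraction $\eta/2$ of $\sum_kf_k$.

*Property (A4): few stages.* The remaining blocks have at most $LN$ rounds. Their distortion is bounded in terms of the distortions of these rounds.

Suppose that the $j$-th round has distortion above $K\ge K_0$. Then its stage offers nothing. Replace this round by any round with the same signature, and let the stage pass unless it is stopped. The result is again a block of signature $\tau$. A new pass note multiplies each entry of the window's matrix by at least $1/2$.

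Apply Lemma 3 with $\eta/(4LN)$, keeping the rest of the block fixed. For large $K$, the blocks whose $j$-th round has distortion above $K$ contribute at most a fraction $\eta/(2LN)$ of the total. Summing over $j\le LN$ completes the proof of (4). ∎

**Lemma 7.** *If $P$ is limit-sure winning under policies of linear dimension at most $D$, then random play in some network over $\mathcal E_{n-1}$ reaches $\top$ almost surely from $(\mathrm{Id},s_0)$.*

*Proof.* Apply Lemma 6 until level 0. There are no reductions of size 0, so the last application fires nothing. A block of level 0 is therefore an entire run, and all its experiments lie in $\mathcal E_{n-1}$.

Choose $\sigma_i\in\mathcal P$ that stop in $\top$ with probability tending to 1 from $s_0$. Use entire runs as pieces, and let $G$ be the union of the networks of the likely signatures. The set of pairs $(R,t)$, with $R$ a node of $G$ and $t\in s_0R$, contains $(\mathrm{Id},s_0)$. By (1), it is closed under random play.

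By Lemma 4, each such pair is visited with probability bounded away from 0. For large $i$, some run therefore visits it, has a likely signature and ends in $\top$. By (A2), random play can reach $\top$ from that pair. The chain is finite, so it reaches $\top$ almost surely. ∎

**Lemma 8.** *Given $P$ and $d$ in unary, limit-sure winning under quantum policies of dimension $d$ is in $\exists\mathbb R$.*

*Proof.* Describe each $\Phi_{z,a}$ by $d^2$ Kraus operators and $\rho$ by a square root. For $\beta\in(0,1)$, the equations
$$X_t=\mathbf 1[t=s_0]\,\rho+(1-\beta)\sum_{s,a}\delta(s,a)(t)\,\Phi_{o(s),a}(X_s)$$
have a unique solution. As $\beta\to0$, the number $\beta\operatorname{tr}X_\top$ increases to the probability of reaching $\top$.

The set of all these numbers is defined by an existential formula of polynomial length and bounded degree. By quantifier elimination, its supremum is a root of an integer polynomial of exponential degree and bit size. So the supremum is either 1 or less than $1-2^{-2^p}$, for a fixed polynomial $p$ in the input size. Repeated squaring defines this threshold with $p+1$ variables. We ask whether some member of the set exceeds it. ∎

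### 3.3 Lower Bound

**Proposition 1.** *Deciding whether some finite quantum memory is limit-sure winning is EXPTIME-hard.*

*Proof.* Almost-sure safety in POMDPs is EXPTIME-hard, and finite classical memory suffices for it [9]. Make the unsafe states absorbing, and let every step from a safe state go to a new target with probability $1/2$.

An almost-surely safe policy now reaches the target almost surely. If there is none, every policy fails with positive probability. The winning probability is discounted, hence continuous on the compact space of all policies. Its supremum is then below 1. ∎

The next reduction uses prepare-and-measure experiments, which also underlie the NP-hardness of learning quantum models [21].

**Proposition 2.** *Limit-sure winning with one qubit is $\exists\mathbb R$-hard.*

*Proof.* We go through systems of constraints
$$\langle v_i,v_j\rangle=\epsilon\langle v_k,v_l\rangle,\qquad\epsilon\in\{-1,1\},\tag{5}$$
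on unit vectors in $\mathbb R^3$.

*Arithmetic.* These constraints express orthogonality. Introduce an orthonormal basis $e_1,e_2,e_3$, and a vector $d\perp e_3$ with $\langle d,e_1\rangle=\langle d,e_2\rangle$. Represent each number as the first coordinate of a vector.

- For $z=xy$, take $p\perp e_3$ and $q\perp e_2$ with first coordinates $x$ and $y$. Require $\langle p,q\rangle=z$.
- For $z=x+y$ with $|x|,|y|\le1/2$, take $p$ with first two coordinates $x,y$, and $q\perp e_2$ with first coordinate $z$. Require $\langle p,d\rangle=\langle q,d\rangle$.
- The constant $1/2$ is $\langle d,e_1\rangle^2$.

Take an instance of the problem from [2] and divide its variables by 4. The equations become $x=1/4$, $x+y=z$ and $xy=1/16$. The ranges become $x=1/8+a^2$ and $x+b^2=1/2$, with new variables $a,b$. All of these are expressible, so satisfiability of (5) is $\exists\mathbb R$-hard.

*The POMDP.* It chooses uniformly a sign $x$ and one of the following scripts, and shows the script's observations in order.

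- For each vector $v_i$: $\mathsf{prep}_{i,x},\mathsf{ask}_i$, with answer $x$.
- For each constraint $\chi$ of the form (5): $\mathsf{prep}_{i,x},\chi,\mathsf{ask}_k$, with answer $x$.
- For the same constraint: $\mathsf{prep}_{j,x},\chi,\mathsf{ask}_l$, with answer $\epsilon x$.

The actions are $\pm1$ and matter only at $\mathsf{ask}$. The right answer leads to $\top$, and the wrong one to a sink. The horizon is bounded and the qubit policies form a compact set. So limit-sure winning means that some policy is always right.

Take such a policy. The states prepared at $\mathsf{prep}_{i,\pm1}$ are perfectly distinguishable, so their Bloch vectors are opposite unit vectors $\pm v_i$. The measurement at $\mathsf{ask}_i$ is along $v_i$.

The channel at $\chi$ is an affine map $L$ of the unit ball into itself. It sends $\pm v_i$ to $\pm v_k$, so it is linear with norm at most 1, and $L^{\mathsf T}Lv_i=v_i$. It also sends $v_j$ to $\epsilon v_l$. Hence
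$$\langle v_i,v_j\rangle=\langle Lv_i,Lv_j\rangle=\epsilon\langle v_k,v_l\rangle.$$

Conversely, given a solution, a rotation takes $(v_i,v_j)$ to $(v_k,\epsilon v_l)$. Apply the corresponding unitary at $\chi$, and prepare and measure along the given vectors. This policy is always right. ∎

We can now prove the two theorems.

*Proof of Theorem 1.* The implications $3\Rightarrow2\Rightarrow1$ follow from Section 2.

Assume statement 1 and take the network of Lemma 7. As in Lemma 1, Carathéodory's theorem reduces it to $2^{O(n^2)}$ weighted edges without changing its chain. Random play reaches $\top$ within a fixed number of experiments with probability as close to 1 as desired. Replacing the experiments by sufficiently accurate routines from Lemma 1 proves statement 3.

It is therefore enough to apply Lemma 8 with $d=2^{O(n^3)}$. This gives an existential sentence of exponential length, which is decidable in exponential space. Hardness is Proposition 1. ∎

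*Proof of Theorem 2.* Combine Lemma 8 and Proposition 2. ∎

### 3.4 Extensions

The qubits in Lemma 1 serve only to identify clusters. Without observations they are not needed.

**Corollary 1.** *If a blind MDP, that is, a POMDP with $|Z|=1$, is limit-sure winning with some finite quantum or linear memory, then it is limit-sure winning with $2^{O(n^3)}$ classical states.*

*Proof.* We show by induction that the outcome probabilities of every experiment in $\mathcal E_k$ do not depend on the initial state. This holds for actions.

In a network of such experiments, the nodes form a Markov chain of their own. Each class lies over a bottom component of this chain and has the stationary output law of that component. So the clusters correspond to the bottom components other than exits. The outcome probabilities of the test are again independent of the state.

The current node also identifies the cluster, so phase 2 of Lemma 1 needs no qubit. ∎

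**Remark.** Unrestricted limit-sure winning is undecidable, while the properties in Theorem 1 are decidable. Hence some limit-sure winning POMDPs are not limit-sure winning with any finite quantum memory. Together with Example 1, this places finite quantum memory strictly between finite classical memory and unrestricted memory.

## 4 Conclusion and Future Work

Limit-sure reachability stays decidable when the memory allows cancellation and no bound on its dimension is given. All that such a memory adds to classical memory is the ability to compare frequencies.

We have not closed the gap between EXPTIME and EXPSPACE. We also do not know whether the number of qubits must grow with $n$ when classical memory is free. Our policies use exact rotations, so noisy memories are a natural next case, as are parity objectives.
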